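\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Lip}{Lip}

\newcommand{\problemdef}[3]{%
\begin{center}\begin{minipage}{0.95\linewidth}
\textsc{#1}\\[4pt]
\begin{tabular}{@{}l p{0.85\linewidth}@{}}
\textbf{Input:} & #2\\
\textbf{Task:} & #3
\end{tabular}
\end{minipage}\end{center}}

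\title{Average-Case Hardness of Zonotope Containment\\ and Neural Network Verification in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Verifying a ReLU network with $d$ inputs and width $n$ requires $n^{\Omega(d)}$ time in the worst case under the Exponential Time Hypothesis. The hard networks are assembled from gadgets, and Froese, Grillo, Hertrich, and Stargalla left open whether natural assumptions on the network avoid this hardness. We show that it persists for randomly initialized networks and for networks trained by gradient descent in the lazy regime.

For a Gaussian network of any constant depth, the maximum on the unit ball and the Lipschitz constant are at most $\log n$ with high probability, whereas multiplying the norms of the layers gives the bound $O(\sqrt n)$. We prove that certifying the bound $n^{1/2-\eta}$ for even a constant fraction of these networks takes $n^{\Omega(\eta d/\log d)}$ time, unless the shortest independent vectors problem has a subexponential-time quantum approximation algorithm on \emph{worst-case} lattices. Hence no fixed-parameter algorithm improves on the product of norms by a polynomial factor. An analogous bound holds for the containment of random zonotopes.

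The logarithm cannot be removed in general. For one hidden layer, we give a verifier running in $n^{O(1+\eta d/\log(1/\eta))}$ time, which matches the lower bound whenever $\eta\le d^{-\Omega(1)}$.
\end{abstract}

\section{Introduction}

Before a neural network is trusted with a safety-critical task, one would like a proof that its output stays within bounds on all admissible inputs. Finding such a proof is the \emph{network verification} problem. For ReLU networks it is coNP-hard \citep{Katz17}. For one hidden layer without biases, its simplest form is equivalent to \emph{zonotope containment} \citep{FGS25}.

Many networks used in control have few inputs, which suggests taking the input dimension $d$ as a parameter. \citet{FGHS26} showed that this does not help in the worst case. Verification, zonotope containment, and computing the Lipschitz constant are W[1]-hard or coW[1]-hard with respect to $d$. Under the Exponential Time Hypothesis (ETH), they require $n^{\Omega(d)}$ time for networks of width $n$.

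These lower bounds concern networks whose weights encode a graph or a formula. Actual networks are drawn at random and then trained. In their conclusion, \citet{FGHS26} raise the question of which natural assumptions circumvent the hardness and whether trained networks satisfy them. There is some reason for optimism. A wide random network in fixed dimension has a small Lipschitz constant, so its values on a coarse grid already reveal its approximate maximum. The difficulty is to \emph{prove} that nothing happens between the grid points.

\subsection{Our Contributions}

We show that this difficulty is inherent. Our model is the Gaussian initialization of \citet{He15} with $\ell\ge2$ layers. With high probability, such a network is bounded by $\log n$ on the unit ball. The simplest certificate, the product of the spectral norms of the layers \citep{Szegedy14}, gives $O(\sqrt n)$. We ask how long it takes to certify $n^{1/2-\eta}$ for $\eta\in(0,1/2)$. A verifier must never output a false bound, but it needs to output a good one only for a constant fraction of the networks. Table~\ref{tab} summarizes the answer.

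\paragraph{Network Verification.}
Our main result, Theorem~\ref{thm:main}, is a lower bound of $n^{\Omega(\eta d/\log d)}$. It holds for every fixed depth $\ell\ge2$ and every fixed input region with nonempty interior, however small. It assumes that approximating the shortest independent vectors of a worst-case lattice takes exponential quantum time. In particular, no verifier with running time $F(d)\cdot\poly(n)$ certifies the bound $n^{0.499}$, whatever the function $F$. This applies to incomplete methods, such as convex relaxations, as well as to complete ones.

\paragraph{Lipschitz Constant and Zonotope Containment.}
The same lower bound holds for certifying the Lipschitz constant (Corollary~\ref{cor:lip}). It also holds for certifying that one Gaussian zonotope with $n$ generators lies in the $(1+n^{-\eta})$-dilate of another, although this containment holds with high probability (Theorem~\ref{thm:zono}).

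\paragraph{Trained Networks.}
The lower bound survives any efficient training procedure that changes each layer by a polynomially small fraction of its norm (Theorem~\ref{thm:train}). This includes gradient descent in the neural tangent regime, on any fixed data set.

\paragraph{A Matching Algorithm.}
Grid search certifies $n^{1/2-\eta}$ in $n^{\eta d+O(1)}$ time. For one hidden layer, we reduce the exponent to $O(1+\eta d/\log(1/\eta))$ (Theorem~\ref{thm:alg}). Consequently, for every sufficiently large constant $C$, the best bound certifiable in time $n^C$ is $n^{1/2-\Theta(C\log d/d)}$ as $d$ grows.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Networks and task} & \textbf{Sufficient time} & \textbf{Necessary time}\\
\hline
Worst case, exact \citep{FGHS26} & $n^{(\ell-1)d}\cdot\poly(N)$ & $n^{\Omega(d)}$\\
Random, $\ell\ge2$, bound $n^{1/2-\eta}$ & $n^{\eta d+O(1)}$ & $n^{\Omega(\eta d/\log d)}$\\
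Random, $\ell=2$, bound $n^{1/2-\eta}$ & $n^{O(1+\eta d/\log(1/\eta))}$ & $n^{\Omega(\eta d/\log d)}$\\
\hline
\end{tabular}
\caption{Verification with $d$ inputs, $\ell$ layers, width $n$, and encoding size $N$. The first lower bound assumes the ETH. The other two assume the lattice hypothesis of Section~\ref{sec:problems}.}
\label{tab}
\end{table}

The lower bound has two parts. Section~\ref{sec:lattice} reduces a lattice problem of growing dimension to detecting a correlation between labels and a character of $\Z_p^k$, for \emph{constant} $k$. Section~\ref{sec:networks} turns labeled points into neurons. Uniform labels produce exactly a Gaussian network, while correlated labels produce a network with a very large value near a prescribed input.

\subsection{Further Related Work}

Worst-case hardness in $d$ extends to Lipschitz constants of input convex networks \citep{Das26,DJ26}. \citet{Sol26} showed that exact verification stays hard when Gaussian noise is added to an adversarial network of unbounded input dimension, and notes that the result covers neither fixed dimension nor typical trained networks. The idea of hiding a hard instance in apparently random weights is due to \citet{GKVZ22}. They plant undetectable backdoors in random feature models of growing dimension, using continuous LWE \citep{BRST21} and sparse PCA. The true Lipschitz constant and the local linearity of random networks were studied by \citet{Geu23} and \citet{BBC21}.

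Our lattice reduction follows the framework of \citet{Regev09}, and we use his quantum step as a black box. Learning with errors (LWE) in small dimension and over general groups was studied by \citet{BLPRS13} and \citet{GINX16}, and exponential-time reductions by \citet{Agg23}. The standard reductions turn an $m$-dimensional lattice into a secret with $\Omega(m\log m)$ bits. We can afford only $O(m)$ bits for fixed $k$, and we achieve this by tolerating very high noise. The closest result we know is the lower bound of \citet{BSV21} for average-case $k$-SUM, which also starts from exponential lattice hardness and also has a factor $1/\log k$ in the exponent. We further use random sublattices \citep{Khot05}, towers of overlattices \citep{BGJ14,ADRS15}, and decoding from Gaussian samples \citep{AR05,LLM06}.

Our algorithm turns the elimination method of \citet{BKW03} and the sample amplification of \citet{Lyu05} into a certificate that is valid on every input.

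\section{Preliminaries}

\paragraph{Notation.}
We write $[t]_+\coloneqq\max(0,t)$ and $\chi(t)\coloneqq\exp(2\pi \mathrm{i}t)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $B_d$ the unit ball of $\R^d$, and $\Lip(f)$ the Euclidean Lipschitz constant. In exponents, asymptotic notation hides only absolute constants. Elsewhere, the constants may depend on fixed parameters such as $d$, $\ell$, and $\eta$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. The distance between two distributions is their total variation distance.

The \emph{bias} of a distribution $\mathcal D$ of pairs $(z,\sigma)\in\Z_P^k\times\{\pm1\}$ is
\[
\bias(\mathcal D)\coloneqq\max_{s\in\Z_P^k}\bigl|\E[\sigma\,\chi(\ip sz/P)]\bigr|.
\]
The bias of a list of pairs is that of a uniformly random entry.

\paragraph{Random ReLU Networks.}
An $\ell$-layer network of width $n$ without bias terms computes
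\[
f(x)=W_\ell\,[W_{\ell-1}\cdots[W_1x]_+\cdots]_+,
\]
where $W_1\in\R^{n\times d}$, $W_2,\dots,W_{\ell-1}\in\R^{n\times n}$, and $W_\ell=(a_1,\dots,a_n)$. It is positively homogeneous. In a \emph{random network}, all weights are independent, the hidden weights have distribution $\mathcal N(0,2/n)$, and the $a_i$ are either all standard Gaussian or all uniform in $\{\pm1\}$. Our results hold for both choices. The Gaussian choice is the initialization of \citet{He15}, up to a rescaling of the layers that multiplies $f$ by a factor depending only on $d$. Standard bounds on Gaussian matrices \citep{Ver18} give, whp,
\begin{equation}\label{eq:norms}
1\le\|W_j\|\le3\quad(j<\ell),\qquad \sqrt n/2\le\|W_\ell\|\le2\sqrt n.
\end{equation}

Algorithms receive the weights rounded to $n$ binary places. As usual, our reductions compute with real numbers and sample from explicit densities using polynomially many bits. The resulting errors are exponentially smaller than all gaps below, and we suppress them.

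\paragraph{Lattices.}
All lattices $L\subset\R^m$ have full rank and a rational basis. The dual lattice is $L^*$. The number $\lambda_i(L)$ is the least radius of a centered ball containing $i$ linearly independent vectors of $L$. Let $\rho_r(x)\coloneqq\exp(-\pi\|x\|^2/r^2)$ and $\rho_r(A)\coloneqq\sum_{x\in A}\rho_r(x)$. The \emph{discrete Gaussian} $D_{L,r}$ gives $v\in L$ probability $\rho_r(v)/\rho_r(L)$. We use the following facts.
\begin{itemize}
\item[(L1)] By Poisson summation, $\E_{v\sim D_{L,r}}\chi(\ip xv)=\rho_{1/r}(L^*+x)/\rho_{1/r}(L^*)$.
\item[(L2)] We have $1\le\lambda_1(L^*)\lambda_m(L)\le m$, and $\rho_{ar}(L)\le a^m\rho_r(L)$ for $a\ge1$. A sample from $D_{L,r}$ is longer than $r\sqrt m$ with probability at most $4^{-m}$ \citep{Ban93}.
\item[(L3)] If $\rho_{\sqrt2/r}(L^*\setminus\{0\})\le1/10$, then $m^2$ samples from $D_{L,r}$ span $\R^m$ with probability $1-2^{-\Omega(m)}$ \citep[Corollary~3.16]{Regev09}.
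\item[(L4)] If $r>2^{2m}\lambda_m(L)$, then $D_{L,r}$ can be sampled in polynomial time within distance $2^{-\Omega(m)}$ \citep[Lemma~3.2]{Regev09}.
\item[(L5)] Let $\delta<\lambda_1(L^*)/2$. Given an oracle that returns the closest vector of $L^*$ to any point within distance $\delta$ of $L^*$, a polynomial-time quantum algorithm samples $D_{L,\sqrt m/(\sqrt2\delta)}$ within distance $2^{-\Omega(m)}$ \citep[Lemma~3.14 and its proof]{Regev09}.
\end{itemize}

\subsection{Problem Definitions}\label{sec:problems}

Fix $d$, $\ell$, and a set $\X\subseteq B_d$ with nonempty interior.

\begin{definition}
A \emph{verifier} for $\X$ is a randomized algorithm $V$ that receives a network $f$ and outputs a number $V(f)\ge\sup_{x\in\X}f(x)$, on every input and in every run. It \emph{certifies} a bound $u(n)$ if $\liminf_{n\to\infty}\Pr[V(f)\le u(n)]>0$ for a random network $f$ of width $n$.
\end{definition}

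Consider an exact decision procedure that is fast on a constant fraction of the random instances. It yields a verifier: stop it at the deadline, and output $\prod_j\|W_j\|$ unless it has proved the desired bound. Our lower bounds therefore apply to exact algorithms as well.

We reduce from the following problem.

\problemdef{Approximate Shortest Independent Vectors (SIVP)}
{A basis of encoding size $N$ of a lattice $\Lambda\subset\R^m$.}
{Find $m$ linearly independent vectors of $\Lambda$ of length at most $m\log m\cdot\lambda_m(\Lambda)$.}

By the \emph{Exponential Lattice Hypothesis} (ELH) we mean the following statement: there is a $\gamma>0$ such that no bounded-error quantum algorithm solves SIVP for all large $m$ in $2^{\gamma m}\poly(N)$ time. This is a common worst-case assumption in lattice cryptography. The best known algorithms take exponential time for every polynomial approximation factor. The ELH is not known to follow from the ETH.

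\section{Algorithmic Upper Bounds}\label{sec:alg}

We begin with the true size of a random network and with the performance of grid search.

\begin{proposition}\label{prop:grid}
A random network satisfies $\sup_{B_d}|f|\le\Lip(f)\le\log n$ whp. For every $\eta\in(0,1/2)$, some verifier for $B_d$ with running time $n^{\eta d+O(1)}$ outputs at most $n^{1/2-\eta}$ whp.
\end{proposition}

\begin{proof}
Fix hidden layers satisfying \eqref{eq:norms}. They divide $\R^d$ into $O(n^{(\ell-1)d})$ activation regions \citep[Section~3]{FGHS26}. On each region, each partial derivative of $f$ is the inner product of $W_\ell$ with a fixed vector of length at most $3^{\ell-1}$. A sub-Gaussian tail bound and a union bound give $\Lip(f)=O(\sqrt{\log n})$ whp. Since $f(0)=0$, the first claim follows.

The verifier evaluates $f$ on a $\delta$-net of $B_d$ with $\delta\coloneqq n^{-\eta}/\log n$ and adds $\delta\prod_j\|W_j\|$ to the largest value. The net has $O(\delta^{-d})$ points.
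\end{proof}

For one hidden layer, grid search is not optimal.

\begin{theorem}\label{thm:alg}
Let $\ell=2$ and $\eta\in(0,1/2)$. Some verifier for $B_d$ with running time $n^{O(1+\eta d/\log(1/\eta))}$ outputs at most $n^{1/2-\eta}$ whp.
\end{theorem}

The proof rests on a way to certify that a list with random signs has small bias.

\begin{lemma}\label{lem:bias}
Fix integers $d,t,r\ge1$, and let $P\ge2$ satisfy $P^{\lceil d/t\rceil+r2^t(4t+3)}\le n^{r/4}$. Given a list $S$ of $n$ pairs $(z_i,\sigma_i)\in\Z_P^d\times\{\pm1\}$, a randomized algorithm computes in $n^{O(r)}$ time a number $b$ that always satisfies $b\ge\bias(S)$. If the $z_i$ are arbitrary and the $\sigma_i$ are independent and uniform, then $\E b=O(1/P)$.
\end{lemma}

\begin{proof}
Put $B\coloneqq P^{\lceil d/t\rceil}$, $M\coloneqq P^{r2^t}$, and $K\coloneqq BM^{4t+3}\le n^{r/4}$. Split the coordinates into $t$ blocks, each taking at most $B$ values.

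\textbf{Eliminating the blocks.}
Let $T$ be a list of length at least $BM^2$. Group its entries by their value on one block, and cut each group into rows of length $M$ without looking at the signs. Fewer than $BM\le|T|/M$ entries are left over. For distinct $j,j'\in\{1,\dots,M\}$, form a list $T_{jj'}$ with one entry $(z-z',\sigma\sigma')$ per row, where $(z,\sigma)$ and $(z',\sigma')$ are the entries in positions $j$ and $j'$ of that row. The new vectors vanish on the block, and $|T_{jj'}|\ge|T|/(2M)\ge|T|/M^2$.

Fix a character, and let $X_{ij}$ be the value of $\sigma\chi(\ip sz/P)$ in row $i$ and position $j$. By Cauchy--Schwarz, $|\E_i\E_jX_{ij}|^2\le\E_{j,j'}\E_iX_{ij}\overline{X_{ij'}}$. Accounting for the leftover entries and the terms with $j=j'$ gives
\begin{equation}\label{eq:rec}
\bias(T)\le\frac1M+\sqrt{\frac1M+\max_{j\ne j'}\bias(T_{jj'})}.
\end{equation}
Starting from a list $T$ of length $K$, apply this step recursively to all $t$ blocks. We reach at most $M^{2t}$ final lists, each of length at least $BM^{2t+3}$. Their vectors are zero, so the bias of each is the absolute value of its average sign. Let $b(T)$ be the resulting upper bound on $\bias(T)$, capped at $1$. The total length of the lists grows by a factor of at most $M$ per step, so $b(T)$ is computed in $n^{O(r)}$ time.

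Suppose that the vectors of $T$ are fixed and its signs are uniform and $2^{t+1}$-wise independent. The signs in a final list are products over disjoint sets of $2^t$ signs of $T$, so they are uniform and pairwise independent. By Chebyshev's inequality, all final lists have bias at most $1/M$, except with probability $M^{2t}M^2/M^{2t+3}=1/M$. In that case, \eqref{eq:rec} gives the bound $4M^{-2^{-j}}$ at $j$ levels above the final lists. This follows by induction, because $x\coloneqq M^{-2^{-j}}$ satisfies $1/M\le x^2\le x$ for $j\ge1$, and $x+\sqrt{x^2+4x^2}\le4x$. Hence $\E b(T)\le5P^{-r}$.

\textbf{Lengthening the list.}
Index $S$ by $\Z_n$. To a tuple $I\in\Z_n^r$ associate the pair $(\sum_jz_{I(j)},\prod_j\sigma_{I(j)})$. Draw $I_1,\dots,I_K\in\Z_n^r$ independently and uniformly. For each $A\in\Z_n^r$, let $T_A$ be the list of pairs associated with $I_1+A,\dots,I_K+A$. For every character, the average of $\sigma\chi(\ip sz/P)$ over all these lists is the $r$-th power of its average over $S$. Therefore
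\[
b\coloneqq\Bigl(n^{-r}\sum_Ab(T_A)\Bigr)^{1/r}\ge\bias(S).
\]
For fixed $A$, the tuples $I_i+A$ are independent and uniform. Given the tuples, the signs of $T_A$ are uniform and $2^{t+1}$-wise independent unless some $j$ tuples, with $1\le j\le2^{t+1}$, together contain every index an even number of times. The $rj$ indices can then be matched into equal pairs, so this has probability $\sum_jK^jO(n^{-rj/2})=O(n^{-r/4})=O(P^{-r})$. Thus $\E b^r=O(P^{-r})$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Proposition~\ref{prop:grid}, we may assume that $\eta$ is below any given absolute constant. Write
\[
f(x)=\sqrt{2/n}\sum_{i=1}^n\sigma_i[\ip{u_i}x]_+,
\]
where $\sigma_i$ is the sign of $a_i$, and let $U\coloneqq\max_i\|u_i\|$. In a random network, the $\sigma_i$ are uniform and independent of the $u_i$, and $U\le\log^2n$ whp.

Put $q\coloneqq\lceil n^{2\eta}\rceil$ and $P\coloneqq2q^2+1$. Round the coordinates of $qu_i/U$ towards zero to obtain $z_i\in\Z^d$. For $x\in B_d$, obtain $s\in\Z^d$ from $qx$ in the same way. Then $|\ip{z_i}s|\le q^2$, and $\ip{z_i}s/q^2$ differs from $\ip{u_i}x/U$ by at most $2\sqrt d/q$.

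The function $j\mapsto[j]_+/q^2$ on $\Z_P=\{-q^2,\dots,q^2\}$ is bounded by $1$. By Parseval's identity, the absolute values of its Fourier coefficients sum to at most $\sqrt P$. Writing $S$ for the list of pairs $(z_i\bmod P,\sigma_i)$, we obtain
\[
\sup_{B_d}|f|\le\sqrt{2n}\,U\bigl(2\sqrt d/q+\sqrt P\,\bias(S)\bigr).
\]
Let $t\coloneqq\lfloor\frac12\log_2(1/\eta)\rfloor$ and $r\coloneqq\lceil40\eta\lceil d/t\rceil\rceil$. We have $P\le n^{5\eta}$ for large $n$, and $5\eta2^t(4t+3)\le1/8$ for small $\eta$, so Lemma~\ref{lem:bias} applies. The verifier outputs the displayed bound with $b$ in place of $\bias(S)$. By Markov's inequality, $b\le(\log n)/P$ whp. The output is then $O(n^{1/2-2\eta}\log^3n)$, and the running time is $n^{O(r)}$.
\end{proof}

\section{Reduction from \textsc{Shortest Independent Vectors}}\label{sec:lattice}

All our lower bounds pass through the following promise problem, a version of LWE with constant dimension $k$ and very high noise.

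\problemdef{Hidden Character$(k)$}
{A prime $p$ and independent samples from a distribution $\mathcal D$ on $\Z_p^k\times\{\pm1\}$ whose first component is uniform.}
{Accept if $\mathcal D$ is uniform, and reject if $\bias(\mathcal D)\ge1/p$, each with probability at least $2/3$.}

\begin{proposition}\label{prop:lattice}
Assuming the ELH, there is a constant $c>0$ with the following property. If $k\ge2$, $\beta\ge1$, and \textsc{Hidden Character}$(k)$ is solvable in $O(p^\beta)$ time for all sufficiently large $p$, then $\beta\ge ck/\log k$.
\end{proposition}

For the rest of the section, fix such an algorithm and suppose that $\beta<ck/\log k$. For a large lattice dimension $m$, put $\varepsilon\coloneqq e^{-\pi m}$ and choose a prime $p$ with
\[
(100k)^{m/k}\le p\le2(100k)^{m/k}.
\]
Then $p^\beta=2^{O(cm)}$. We take $c$ small enough that $p^\beta\le2^{m/2}$.

We will embed the input lattice in a chain of ever denser lattices. The densest one is easy to sample from. The assumed algorithm lets us move Gaussian samples back along the chain, while their width grows by a factor $k$ per step. Two lemmas provide the chain and the step.

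\begin{definition}
A lattice $L\subset\R^m$ is \emph{$r$-smooth} if $\rho_{1/r}(L^*\setminus\{0\})\le\varepsilon$.
\end{definition}

Smoothness is preserved when $r$ or $L$ is enlarged. An $r$-smooth lattice has $\lambda_1(L^*)>\sqrt m/r$, and thus $\lambda_m(L)\le r\sqrt m$ by (L2).

\begin{lemma}\label{lem:tower}
Given an $r$-smooth lattice $M$, one can compute in randomized polynomial time a lattice $L\supset M$ with $M^*/L^*\cong\Z_p^k$ that is $r/(2k)$-smooth with probability at least $1-4\cdot2^{-m}$.
\end{lemma}

\begin{proof}
Choose a uniformly random surjective linear map $M^*/pM^*\to\Z_p^k$, and let $L^*$ consist of the vectors of $M^*$ mapped to zero. We bound $\rho_{2k/r}(L^*\setminus\{0\})$.

Since $p\ge4k$, we have $\rho_{2k/r}(py)\le\rho_{1/r}(y)^4$. Hence the nonzero vectors of $pM^*$ contribute at most $\varepsilon^4\le\varepsilon/2$. Each vector of $M^*\setminus pM^*$ belongs to $L^*$ with probability at most $p^{-k}$. By (L2), the expected contribution of these vectors is at most
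\[
p^{-k}\rho_{2k/r}(M^*)\le p^{-k}(2k)^m(1+\varepsilon)\le2\cdot50^{-m}.
\]
Their contribution exceeds $\varepsilon/2$ with probability at most $4(e^\pi/50)^m\le4\cdot2^{-m}$.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $M\subset L$ with $M^*/L^*\cong\Z_p^k$, let $M$ be $r/2$-smooth, and put $\delta\coloneqq\sqrt m/(\sqrt2kr)$. Given $p^{O(\beta)}$ samples from $D_{L,r}$ and a point $t$ within distance $\delta$ of $M^*$, one can find the closest vector of $M^*$ with probability at least $1/2$. The running time is $p^{O(\beta)}$ times a polynomial in the encoding size of $M$, $L$, $r$, and $t$.
\end{lemma}

\begin{proof}
Compute $y_1,\dots,y_k\in M^*$ generating $M^*/L^*$. For $s\in\Z_p^k$, let $y(s)\coloneqq\sum_js_jy_j$, which is well defined modulo $L^*$. Then $t\in L^*+y(s^*)+\xi$ for some $s^*$ and some $\xi$ with $\|\xi\|\le\delta$. Our goal is to find $\xi$.

Let $\Phi(x)\coloneqq\E_{v\sim D_{L,r}}\chi(\ip xv)$. By (L1), $\Phi$ is nonnegative, even, and $L^*$-periodic. Suppose that $\|x\|\le\sqrt m/r$. Every nonzero $y\in M^*$ is longer than $2\sqrt m/r$, so $\|y+x\|\ge\|y\|/2$ and $\rho_{1/r}(y+x)\le\rho_{2/r}(y)$. These terms sum to at most $\varepsilon$, and (L1) gives
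\begin{equation}\label{eq:phi}
|\Phi(x)-\rho_{1/r}(x)|\le\varepsilon,\qquad\sum_{s\ne0}\Phi(y(s)+x)\le\varepsilon.
\end{equation}
By the choice of $p$, we also have $\rho_{1/r}(\xi)\ge\exp(-\pi m/(2k^2))\ge p^{-1/4}$.

\textbf{Finding $s^*$.}
For $v\in L$, define $\zeta(v)\in\Z_p^k$ by $\zeta(v)_j\coloneqq p\ip{y_j}v\bmod p$. This makes sense because $py_j\in L^*$. We test a guess $g\in\Z_p$ for the coordinate $s_i^*$ as follows. Draw $v\sim D_{L,r}$ and a uniform $u\in\Z_p$. Put $z\coloneqq\zeta(v)+ue_i$, and draw $\sigma\in\{\pm1\}$ with conditional mean $\cos(2\pi(\ip tv+gu/p))$. Averaging over $u$ and $v$, we find the Fourier coefficients of $(z,\sigma)$:
\begin{align*}
\E[\chi(-\ip sz/p)]&=\Phi(y(s))\,\mathbf 1[s_i=0],\\
\E[\sigma\chi(-\ip sz/p)]&=\tfrac12\Phi(t-y(s))\,\mathbf 1[s_i=g]+\tfrac12\Phi(t+y(s))\,\mathbf 1[s_i=-g].
\end{align*}
The distance from the uniform distribution is at most half the sum of the absolute values of the nontrivial Fourier coefficients. By \eqref{eq:phi}, the first line sums to at most $\varepsilon$ over $s\ne0$. In particular, $z$ is within distance $\varepsilon$ of uniform. The second line sums to $\sum_{s:s_i=g}\Phi(y(s^*-s)+\xi)$.

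If $g\ne s_i^*$, this sum is also at most $\varepsilon$, so $(z,\sigma)$ is within distance $\varepsilon$ of uniform. If $g=s_i^*$, the coefficient at $s^*$ in the second line is at least $(p^{-1/4}-\varepsilon)/2$. Make $z$ exactly uniform and keep the conditional law of $\sigma$. This moves the distribution by at most $\varepsilon$ and leaves a bias of at least $1/p$.

Since $p^\beta\varepsilon=o(1)$, the algorithm for \textsc{Hidden Character}$(k)$ judges the guess correctly with probability at least $0.6$. A majority vote over $O(m)$ runs reduces the error to $2^{-m}$. Testing all $kp$ pairs $(i,g)$ yields $s^*$ with probability $1-o(1)$.

\textbf{Finding $\xi$.}
Put $t'\coloneqq t-y(s^*)\in L^*+\xi$. With $p^3$ samples, estimate all $2m$ values $\Phi(t'\pm e_j/r)$ within $1/p$. By Hoeffding's inequality, this succeeds with probability $1-o(1)$. By \eqref{eq:phi}, the estimates are within $2/p$ of the numbers
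\[
\rho_{1/r}(\xi\pm e_j/r)\ge e^{-2\pi}\rho_{1/r}(\xi)^2\ge e^{-2\pi}p^{-1/2}.
\]
Their relative error is therefore $O(p^{-1/2})$. The identity
\[
\ln\rho_{1/r}(\xi-e_j/r)-\ln\rho_{1/r}(\xi+e_j/r)=4\pi r\xi_j
\]
now gives a vector $\tilde\xi$ with $\|\tilde\xi-\xi\|=O(\sqrt m\,p^{-1/2}/r)<1/(2r\sqrt m)$.

For each $v\in L$ with $\|v\|\le r\sqrt m$, the integer $\ip{t'-\xi}v$ is obtained by rounding $\ip{t'-\tilde\xi}v$. By (L2) and (L3), another $m^2$ samples contain $m$ linearly independent such vectors with probability $1-o(1)$. Solving a linear system gives $\xi$ exactly, and we return $t-\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Let $\Lambda$ be an instance of SIVP. We may assume $N\le p$, since otherwise the exact $2^{O(m)}\poly(N)$-time algorithm of \citet{MV13} runs in $\poly(N)$ time. We may also assume that we know a number $\lambda\in[\lambda_m(\Lambda),2\lambda_m(\Lambda)]$, by trying polynomially many powers of two and keeping the best valid output.

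Put $r_0\coloneqq6\sqrt m\lambda$. By (L2), $\lambda_1(\Lambda^*)\ge1/\lambda>4\sqrt m/r_0$. The tail bound in (L2) then gives $\rho_{4/r_0}(\Lambda^*\setminus\{0\})\le4^{-m}/(1-4^{-m})\le3^{-m}$. Since $\rho_{2/r_0}(y)=\rho_{4/r_0}(y)^4$ and $81>e^\pi$, the lattice $\Lambda$ is $r_0/2$-smooth.

Let $r_j\coloneqq r_0k^{-j}$. Applying Lemma~\ref{lem:tower} repeatedly, we obtain lattices
\[
\Lambda=L_0\subset L_1\subset\dots\subset L_{3m}
\]
such that, with probability $1-o(1)$, each $L_j$ is $2^{-j-1}r_j$-smooth. They have bases of polynomial size because $\Lambda\subseteq L_j\subseteq p^{-j}\Lambda$. The last one satisfies $\lambda_m(L_{3m})\le\sqrt m\,2^{-3m}r_{3m}$, so (L4) lets us sample from $D_{L_{3m},r_{3m-1}}$.

Suppose that we have $p^{O(\beta)}$ samples from $D_{L_{j+1},r_j}$. Lemma~\ref{lem:decode} gives a randomized decoder for $L_j^*$ with radius $\delta=\sqrt m/(\sqrt2kr_j)<\lambda_1(L_j^*)/2$, and its answers can be checked. The oracle queries in (L5) have some polynomial length $Q$. Fix the samples and random bits for $Q+m$ independent runs of the decoder. By a union bound, with probability $1-O(2^{-m})$ every valid query is answered by at least one run. We thus have a deterministic oracle, computed by a reversible circuit of size $p^{O(\beta)}$. With this oracle, (L5) produces any number of independent samples from $D_{L_j,kr_j}=D_{L_j,r_{j-1}}$.

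Doing this for $j=3m-1,\dots,0$ yields $m^2$ samples from $D_{\Lambda,kr_0}$. By (L2) and (L3), they contain $m$ linearly independent vectors of length at most $kr_0\sqrt m\le12km\lambda_m(\Lambda)$, with probability $1-o(1)$. This solves SIVP for large $m$.

The total running time and the total number of samples are $p^{O(\beta)}=2^{O(cm)}$. Each sample has error $2^{-\Omega(m)}$. For sufficiently small $c$, these errors sum to $o(1)$ and the running time is below $2^{\gamma m}$, contradicting the ELH.
\end{proof}

\section{Hardness of Verifying Random Networks}\label{sec:networks}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assuming the ELH, there is a constant $c>0$ such that the following holds for all $d\ge2$, $\ell\ge2$, $\eta\in(0,1/2)$, and $\X\subseteq B_d$ with nonempty interior. If a verifier for $\X$ certifies $n^{1/2-\eta}$ and runs in $O(n^C)$ time, where $C\ge1$, then
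\[
C\ge c\,\eta d/\log d.
\]
\end{theorem}

We place the samples in the last hidden layer. To handle all depths at once, we first show that the earlier layers are nearly a linear isometry close to a given input.

Let $\phi_0(x)\coloneqq x$ and $\phi_j(x)\coloneqq[W_j\phi_{j-1}(x)]_+$. Let $D_j$ be the diagonal $0/1$ matrix marking the neurons of layer $j$ that are active on the input $e_1$. Define $J_0\coloneqq I$ and $J_j\coloneqq D_jW_jJ_{j-1}$, so that $J_je_1=\phi_j(e_1)$.

\begin{lemma}\label{lem:linear}
In a random network, the following holds for every $j<\ell$.
\begin{itemize}
\item[(i)] The matrix $J_j^\top J_j$ converges to the identity in probability.
\item[(ii)] For each $x$ with $\|x-e_1\|\le1$, we have $\|\phi_j(x)-J_jx\|=O(\|x-e_1\|^{3/2}\log n)$ whp. The constant and the bound on the failure probability do not depend on $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial for $j=0$. For $j\ge1$, condition on the earlier layers and write the rows of $W_j$ as $\sqrt{2/n}\,g_i^\top$ with standard Gaussian $g_i$.

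For (i), the vectors $w_i\coloneqq J_{j-1}^\top g_i$ have distribution $\mathcal N(0,J_{j-1}^\top J_{j-1})$, and
\[
J_j^\top J_j=\frac2n\sum_i\mathbf 1[\ip{w_i}{e_1}>0]\,w_iw_i^\top.
\]
By induction, $J_{j-1}^\top J_{j-1}$ is close to the identity whp. By the symmetry $w_i\mapsto-w_i$, it is then the conditional mean of $J_j^\top J_j$. Each entry has conditional variance $O(1/n)$, which proves (i).

For (ii), put $u\coloneqq\phi_{j-1}(x)$ and $u_0\coloneqq\phi_{j-1}(e_1)$. Then
\[
\phi_j(x)-J_jx=\bigl([W_ju]_+-D_jW_ju\bigr)+D_jW_j(u-J_{j-1}x).
\]
The second term is bounded by induction and \eqref{eq:norms}. The first term vanishes if $u=0$. Otherwise, let $\alpha$ be the angle between $u$ and $u_0$. By (i) and \eqref{eq:norms}, whp we have $\|u_0\|\ge1/2$, $\|u\|=O(1)$, and $\alpha=O(\|x-e_1\|)$.

Coordinate $i$ of the first term vanishes unless $\ip{g_i}u$ and $\ip{g_i}{u_0}$ have different signs. This has probability $\alpha/\pi$. In that case, the coordinate has absolute value $\sqrt{2/n}\,|\ip{g_i}u|\le\sqrt{2/n}\,R\|u\|\alpha$, where $R$ is the length of the projection of $g_i$ onto a plane containing $u$ and $u_0$. The variable $R$ is independent of the signs, and $\E R^2=2$. The expected squared norm of the first term is thus $O(\|u\|^2\alpha^3)$, and Markov's inequality gives (ii).
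\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $C\ge1$, we may assume that $k\coloneqq d-1\ge2$. Random networks are invariant under rotations of the input, so we may also assume that $\X$ contains a neighborhood of $\mu e_1$ for some $\mu>0$. We use the verifier $V$ to solve \textsc{Hidden Character}$(k)$. For a large prime $p$, put
\[
n\coloneqq p^{\lceil18/\eta\rceil},\qquad\tau\coloneqq p^{-7}.
\]

\textbf{From samples to weights.}
Given a sample $(z,\sigma)$ with $z\in\{0,\dots,p-1\}^k$, draw $u\in[0,1/2]^k$ and $\lambda\in[1,2]$ uniformly, and set
\[
\bar z\coloneqq(1,\dots,1)+(z+u)/p\in[1,2]^k,\qquad w\coloneqq\lambda\cdot(\tau,-\bar z)\in\R^d.
\]
Since $z$ is uniform, the density $\nu$ of $w$ does not depend on $\mathcal D$. The density of $\bar z$ is at most $2^k$, and the injective map $(\lambda,\bar z)\mapsto w$ has Jacobian $\tau\lambda^k\ge\tau$ in absolute value. So $\nu\le2^k/\tau$, and $\nu$ is supported in $[-4,4]^d$.

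\textbf{The network.}
Draw $W_1,\dots,W_{\ell-2}$ as in a random network. Put $\phi\coloneqq\phi_{\ell-2}$, $J\coloneqq J_{\ell-2}$, and $\Sigma\coloneqq J^\top J$. By Lemma~\ref{lem:linear}, the eigenvalues of $\Sigma$ lie in $[1/2,2]$ whp. If they do not, draw the remaining layers as in a random network.

Otherwise, the density $\varphi$ of $\mathcal N(0,\Sigma)$ is bounded below on $[-4,4]^d$ by a positive constant depending only on $d$. Hence $\kappa\nu\le\varphi/2$ for some $\kappa=\Theta(\tau)$, and we can write
\[
\varphi=\kappa\nu+(1-\kappa)\nu'.
\]
The density $\nu'$ can be sampled by drawing $w\sim\varphi$ and rejecting with probability $\kappa\nu(w)/\varphi(w)$.

Generate the $n$ neurons of the last hidden layer independently. With probability $\kappa$, neuron $i$ is \emph{planted}, and we obtain $(w_i,\sigma_i)$ from a fresh sample as above. Otherwise, we draw $w_i\sim\nu'$ and an independent uniform sign $\sigma_i$. In both cases, set
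\[
g_i\coloneqq J\Sigma^{-1}w_i+\Pi g_i',\qquad a_i\coloneqq\sigma_i|a_i'|.
\]
Here $\Pi$ projects onto the orthogonal complement of the range of $J$, the vector $g_i'$ is a fresh standard Gaussian, and $a_i'$ is a fresh output weight of a random network. Then $J^\top g_i=w_i$. Moreover, $g_i$ is a centered Gaussian with covariance $J\Sigma^{-1}J^\top+\Pi=I$. The network is
\[
f(x)\coloneqq\sqrt{2/n}\sum_{i=1}^na_i[\ip{g_i}{\phi(x)}]_+.
\]

\textbf{Case I: $\mathcal D$ is uniform.}
Each $\sigma_i$ is uniform and independent of $g_i$. Thus both $f$ and $-f$ are distributed exactly as random networks.

\textbf{Case II: $\bias(\mathcal D)\ge1/p$.}
We find an input, depending only on $\mathcal D$, at which $|f|$ is large whp. Choose $s\in\{1,\dots,p\}^k$ attaining the bias. Put $\omega\coloneqq\sum_js_j\le kp$ and $Y\coloneqq\ip{s/\omega}{\bar z}\in[1,2]$. We have $\chi(\omega Y)=\chi(\ip sz/p)\chi(\ip su/p)$ and
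\[
|\E\chi(s_ju_j/p)|=\frac{\sin(\pi s_j/(2p))}{\pi s_j/(2p)}\ge\frac2\pi.
\]
It follows that $|\E[\sigma\chi(\omega Y)]|=\Omega(1/p)$.

Following an idea that goes back to \citet{Barron93}, we write this wave as a mixture of neurons. Fix a smooth function $b$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,5/2]$, and let $\psi(t)\coloneqq b(t)\chi(\omega t)$. Integration by parts gives
\[
\chi(\omega Y)=\psi(Y)=\int_{1/2}^{5/2}\psi''(t)\,[t-Y]_+\,dt.
\]
Since $|\psi''|=O(p^2)$, there is a $t\in[1/2,5/2]$ for which $H\coloneqq\E[\sigma[t-Y]_+]$ satisfies $|H|=\Omega(p^{-3})$. Define
\[
x^*\coloneqq(t,\tau s/\omega)\in\R^d.
\]
This point does not depend on the network, and $\|x^*/t-e_1\|\le2\tau$. By homogeneity and Lemma~\ref{lem:linear}, whp the vector $\Delta\coloneqq\phi(x^*)-Jx^*$ has length $O(\tau^{3/2}\log n)$. Condition on earlier layers for which this bound and the eigenvalue bound on $\Sigma$ hold.

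A neuron that is not planted has a uniform independent sign, so its contribution to $f(x^*)$ has mean zero. For a planted neuron,
\[
\ip{g_i}{\phi(x^*)}=\ip{w_i}{x^*}+\ip{g_i}\Delta=\lambda\tau(t-Y)+\ip{g_i}\Delta.
\]
Its vector $J\Sigma^{-1}w_i$ has length $O(1)$, so $\ip{g_i}\Delta$ has expected absolute value $O(\|\Delta\|)$. Since $[\cdot]_+$ is $1$-Lipschitz,
\[
\E\bigl[a_i[\ip{g_i}{\phi(x^*)}]_+\bigm|i\text{ is planted}\bigr]
=\tfrac32\,\E|a_i'|\,\tau H+O(\tau^{3/2}\log n).
\]
The main term has absolute value $\Omega(p^{-10})$, and the error is $O(p^{-10.5}\log p)$. As $\kappa=\Theta(p^{-7})$, the mean of $f(x^*)$ has the sign of $H$ and absolute value $\Omega(\sqrt n\,p^{-17})$. This tends to infinity because $n\ge p^{36}$.

The variance of $f(x^*)$ is at most $2\E[a_i^2\ip{g_i}{\phi(x^*)}^2]=2\|\phi(x^*)\|^2=O(1)$. By Chebyshev's inequality, whp
\[
\operatorname{sgn}(H)\,f(\mu x^*/t)=\Omega(\sqrt n\,p^{-17})>2\sqrt n\,p^{-18}\ge2n^{1/2-\eta}.
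\]
For large $p$, the point $\mu x^*/t$ lies in $\X$. Hence $V(\operatorname{sgn}(H)f)>n^{1/2-\eta}$ whp. All these estimates are uniform in $\mathcal D$.

\textbf{The algorithm.}
Build a sufficiently large constant number of independent networks $f$. Accept if $V(f)\le n^{1/2-\eta}$ for at least one of them and $V(-f)\le n^{1/2-\eta}$ for at least one of them. In Case~I, we accept with probability at least $2/3$ because $V$ certifies $n^{1/2-\eta}$. In Case~II, the sign of $H$ is the same for all the networks, so we reject whp. The running time is $n^{O(C)}=p^{O(C/\eta)}$, and Proposition~\ref{prop:lattice} completes the proof.
\end{proof}

Together with Theorem~\ref{thm:alg}, this determines the optimal exponent for small $\eta$.

\begin{corollary}\label{cor:tight}
Assume the ELH, and let $\ell=2$ and $\eta\le d^{-\alpha}$ for a constant $\alpha>0$. Certifying $n^{1/2-\eta}$ takes $n^{\Theta(1+\eta d/\log d)}$ time, where the constants in the exponent depend only on $\alpha$.
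\end{corollary}

Since $f(0)=0$, any upper bound on $\Lip(f)$ is an upper bound on $\sup_{B_d}f$. This gives the next result.

\begin{corollary}\label{cor:lip}
Assume the ELH. An algorithm that always outputs an upper bound on $\Lip(f)$, and outputs at most $n^{1/2-\eta}$ on a random network with probability bounded away from zero, needs $n^{\Omega(\eta d/\log d)}$ time.
\end{corollary}

Hardness in fixed dimension also implies hardness in any growing dimension.

\begin{corollary}
Assume the ELH, and let $d(n)\le n$ be computable in $\poly(n)$ time with $d(n)\to\infty$. For fixed $\ell\ge2$ and $\eta\in(0,1/2)$, no polynomial-time verifier for $B_{d(n)}$ certifies $n^{1/2-\eta}$ on random networks with $d(n)$ inputs.
\end{corollary}

\begin{proof}
Given a network with a constant number $d_0$ of inputs, append fresh Gaussian columns to $W_1$. This cannot decrease the maximum on the unit ball. We obtain a verifier in every dimension $d_0$ with an exponent independent of $d_0$, contradicting Theorem~\ref{thm:main}.
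\end{proof}

\section{Hardness of Random Zonotope Containment}

A matrix $G=(g_1,\dots,g_n)\in\R^{d\times n}$ generates the zonotope $Z(G)\coloneqq\sum_i[0,g_i]$, whose support function is $h_G(x)=\sum_i[\ip{g_i}x]_+$. Containment of zonotopes is equivalent to the pointwise inequality of their support functions. This is the link to networks used by \citet{FGS25}.

Let $G$ and $G'$ have independent standard Gaussian entries. A sub-Gaussian tail bound on a $1/n$-net shows that, whp, both support functions equal $n/\sqrt{2\pi}+O(\sqrt{n\log n})$ on the whole unit sphere. Thus, for every $\eta\in(0,1/2)$, whp
\begin{equation}\label{eq:cont}
Z(G)\subseteq(1+n^{-\eta})Z(G').
\end{equation}

\begin{theorem}\label{thm:zono}
Assume the ELH. An algorithm that never asserts \eqref{eq:cont} when it is false, and asserts it for Gaussian $G,G'$ with probability bounded away from zero, needs $n^{\Omega(\eta d/\log d)}$ time.
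\end{theorem}

\begin{proof}
Take a random $2$-layer network $f$ of width $n'$ with output weights $\pm1$, and put $n\coloneqq\lfloor n'/2\rfloor$. Sorting the neurons by sign gives $\sqrt{n'/2}\,f=h_{G_+}-h_{G_-}$. Delete the last columns of $G_+$ and $G_-$, or append fresh Gaussian columns, until each has $n$ columns. The resulting matrices $G$ and $G'$ are independent and Gaussian. Let $E$ be the total length of the deleted and appended columns. Its mean is $O(\sqrt n)$, so $E\le\sqrt n\log n$ whp.

If the algorithm asserts \eqref{eq:cont}, then on $B_d$ we have
\[
\sqrt{n'/2}\,f\le E+h_G-h_{G'}\le E+n^{-\eta}\sum_i\|g_i'\|,
\]
where the $g_i'$ are the columns of $G'$. The right-hand side is $O(n^{1-\eta})$ whp. Output the resulting bound on $f$ in this case, and output the product of norms in all other cases. This verifier certifies $(n')^{1/2-\eta/2}$, so Theorem~\ref{thm:main} applies.
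\end{proof}

\section{Hardness of Verifying Trained Networks}

A training algorithm maps a random network $f$ to a network $f'$ with weights $W_1',\dots,W_\ell'$. In keeping with the terminology of \citet{COB19}, we call it \emph{$\eta$-lazy} if $\|W_j'-W_j\|=O(n^{-\eta})\|W_j\|$ for all $j$ whp.

\begin{theorem}\label{thm:train}
Assume the ELH, and let $c,d,\ell,\eta,\X$ be as in Theorem~\ref{thm:main}. Suppose that an $\eta$-lazy training algorithm and a verifier $V$ for $\X$ both run in $O(n^C)$ time, and that $\liminf_n\Pr[V(f')\le n^{1/2-\eta}]>0$. Then $C+C_0\ge c\,\eta d/(2\log d)$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\delta_j\coloneqq\|W_j'-W_j\|$ and $A_j\coloneqq\prod_{i\le j}\|W_i\|$. Let $E_j$ be the largest distance between the outputs of layer $j$ in the two networks on a common input from $B_d$. Then $E_j\le(\|W_j\|+\delta_j)E_{j-1}+\delta_jA_{j-1}$, and induction gives
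\begin{equation}\label{eq:move}
\sup_{B_d}|f-f'|\le\prod_j(\|W_j\|+\delta_j)-\prod_j\|W_j\|.
\end{equation}
Given $f$, train it, run $V$ on the result, and add the right-hand side of \eqref{eq:move}. The sum is always an upper bound on $\sup_\X f$, and it is computed in $O(n^{C+C_0})$ time. By \eqref{eq:norms} and laziness, the added term is $O(n^{1/2-\eta})$ whp. This verifier certifies $n^{1/2-\eta/2}$, so Theorem~\ref{thm:main} applies.
\end{proof}

In the neural tangent parameterization \citep{JGH18}, the trainable parameters are $W_\ell$ and the matrices $\sqrt{n/2}\,W_j$ for $j<\ell$. The next proposition shows that gradient descent is then lazy and that the trained network still has small values.

\begin{proposition}
Consider full-batch or stochastic gradient descent in this parameterization, with inputs in $B_d$ and a loss that is $1$-Lipschitz in the network output. If the step sizes sum to $\Gamma\le n^{1/2-\eta}$, then training is $\eta$-lazy and $\sup_{B_d}|f'|\le\log n+O(\Gamma)$ whp.
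\end{proposition}

\begin{proof}
Assume \eqref{eq:norms}. While all hidden layers have norm at most $4$ and the output layer has norm at most $3\sqrt n$, the gradient of the loss has norm $O(\sqrt n)$ with respect to a hidden $W_j$ and $O(1)$ with respect to $W_\ell$. A step of size $h$ subtracts $2h/n$ times the former and $h$ times the latter. It therefore changes each layer by $O(h/\sqrt n)$ times its initial norm. Since $\Gamma=o(\sqrt n)$, the norm bounds persist throughout training, and the total relative change is $O(\Gamma/\sqrt n)$. The bound on $f'$ follows from \eqref{eq:move} and Proposition~\ref{prop:grid}.
\end{proof}

For example, train on any fixed data set with the logistic loss, polynomially many steps, and $\Gamma=\log n$. The result is bounded by $O(\log n)$ whp. Yet, for large $d$, a verifier with running time $F(d)\cdot\poly(n)$ cannot prove the bound $n^{0.499}$ with probability bounded away from zero.

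\section{Conclusion}

Under the ELH, the hardness of verification in low dimension does not depend on specially constructed weights. It is present at initialization, already with one hidden layer, and lazy training does not remove it. Fixed-parameter verifiers cannot improve the exponent of the product-of-norms bound.

This gives some guidance for designing verifiable networks. If the output of a random network is scaled by $n^{-1/2}$, the product of norms is bounded, and grid search verifies it to any fixed accuracy in fixed-parameter time. If it is scaled by $n^{-1/2+\alpha}$ for any $\alpha>0$, Theorem~\ref{thm:main} rules out certifying even a constant bound in such time.

Three questions remain open. For constant $\eta$, our bounds leave a gap between $n^{\Omega(d/\log d)}$ and $n^{O(d)}$. We do not know whether the quantum step in Section~\ref{sec:lattice} can be made classical. Finally, our results do not cover training that changes the layers by a constant fraction of their norm, and it would be valuable to know whether such training can make verification easier.

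\end{document}
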